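# CHOOSING NEARBY SINGULAR OPERATORS AND ILL-POSED CONIC SYSTEMS CONTINUOUSLY

Claude

*Autonomous unpublished manuscript*

We prove that the invertible operators on a real Banach space can be perturbed to singularity continuously, at a cost within a constant factor of the minimum, exactly when the space is isomorphic to a Hilbert space. For operators between $n$-dimensional normed spaces, the worst-case factor is exactly $n$. We then consider finite-dimensional conic linear systems. Apart from three explicit families of cones, moving normalized data continuously into the closure of the inconsistent set has a worst-case cost of exact order the square root of Renegar's distance to inconsistency.

## 1. Introduction.

The *distance to singularity* of an invertible operator $A$ in $L(X,Y)$, the space of continuous linear maps between nonzero real Banach spaces, is

$$\inf\{\|G\|:\ A+G\text{ singular}\}=\|A^{-1}\|^{-1}. \tag{1.1}$$

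Lewis (1999) extended this identity to closed convex processes, and deduced the formula of Renegar (1995) for the distance to inconsistency of a conic linear system

$$Ax\le b,\qquad x\ge 0. \tag{1.2}$$

His results hold for all complete norms and all closed convex cones, and rank-one perturbations always suffice. The perturbation comes from the Hahn-Banach theorem, one instance at a time. We ask whether it can be chosen to depend continuously on the data, even if we allow any rank and give up a constant factor.

Suppose $X$ and $Y$ are isomorphic. A *selection* is a norm-continuous map $G$ from the invertible operators into $L(X,Y)$ such that $A+G(A)$ is always singular. Its *factor* is $\sup_A\|G(A)\|\,\|A^{-1}\|$. We write $\kappa(X,Y)\in[1,+\infty]$ for the infimum of the factors of all selections.

Let $d_X$ be the Banach-Mazur distance from $X$ to a Hilbert space: the infimum of those $\alpha$ for which some inner product norm satisfies $|x|\le\|x\|\le\alpha|x|$ on $X$. Our main result states that, in infinite dimensions,

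$$\max\{d_X,d_Y\}\ \le\ \kappa(X,Y)\ \le\ d_Xd_Y. \tag{1.3}$$

Thus the continuous version of (1.1), up to a constant, characterizes the spaces isomorphic to Hilbert spaces. In dimension $n$ we show that every selection with finite factor satisfies $G(A)=-A$ for some $A$, so its rank must reach $n$ even for Euclidean norms. From this we compute $\kappa(\ell_p^n,\ell_q^n)$ to within a factor of two, and often exactly. In particular $\kappa(\ell_1^n,\ell_\infty^n)=n$, the largest possible value.

Cones cause a different loss. Consider systems (1.2) in finite dimensions, with data of norm at most one and distance to inconsistency $\rho>0$. We construct a continuous perturbation into the closure of the inconsistent set, of size $O(\sqrt\rho)$. We also list the cones for which $O(\rho)$ is possible, and prove that the square root is optimal for all others. It is already optimal for two equations in two nonnegative variables.

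Earlier refinements of (1.1) treat a single instance. They include the rank-one technique of Peña (2000), the radius theorem of Dontchev, Lewis and Rockafellar (2003), the structured version of Lewis (2004), and the work of Shargorodsky (2009) on attainment of the infimum. Noferini and Poloni (2026) survey the matrix case. It is well known that singular vectors can jump when singular values cross: see Franco (2024) for measurability and continuity results in Hilbert space. This does not settle our question, since in Hilbert space a different optimal perturbation is continuous.

For the general theory of continuous near-best approximation, see Kainen, Kůrková and Vogt (2000), Tsar'kov (2016), and Alimov, Ryutin and Tsar'kov (2023). We know of no earlier lower bound on $\kappa$ that grows with the dimension, and of no corresponding result for conic systems. Our proofs use Kakutani's fixed point theorem on the semidefinite cone, Dvoretzky's theorem, and Lewis's distance formula.

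## 2. Continuous perturbation to singularity.

Throughout this section $X$ and $Y$ are isomorphic nonzero real Banach spaces. The *Banach-Mazur distance* $d(E,F)$ is the infimum of $\|T\|\,\|T^{-1}\|$ over isomorphisms $T:F\to E$.

We begin with the upper bound, which uses the standard device of lowering all singular values by the same amount.

**LEMMA 2.1 (POLAR PERTURBATION).** $\kappa(X,Y)\le d_Xd_Y$.

PROOF. Suppose inner product norms satisfy $|x|\le\|x\|\le\alpha|x|$ on $X$ and $|y|\le\|y\|\le\beta|y|$ on $Y$. Write an invertible $A$ as $UM$, where $M=(A^*A)^{1/2}$ and $U$ is unitary. Let $\sigma$ be the least point of the spectrum of $M$.

The map $G(A)=-\sigma U$ is continuous, and $A+G(A)=U(M-\sigma I)$ is singular. Finally, $\|G(A)\|\le\beta\sigma$ and $\|A^{-1}\|\le\alpha/\sigma$. □

The lower bounds rest on a matrix analogue of the Knaster-Kuratowski-Mazurkiewicz lemma. Its proof follows a pattern familiar from equilibrium theory (Debreu 1956). Let $\Delta$ be the compact convex set of symmetric positive semidefinite $k\times k$ matrices of trace one.

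**LEMMA 2.2 (SPANNING).** *For each $P$ in $\Delta$, let $S(P)$ be a nonempty set of Euclidean unit vectors in $\mathbf R^k$, disjoint from $\ker P$. If $S$ has closed graph, then $S(P)$ spans $\mathbf R^k$ for some $P$.*

PROOF. Define set-valued maps from $\Delta$ to itself by

$$\Gamma(P)=\operatorname{conv}\{zz^T:\ z\in S(P)\},\qquad \Lambda(W)=\operatorname{argmin}\{\operatorname{tr}(PW):\ P\in\Delta\}.$$

Both have nonempty convex values and closed graphs (for $\Gamma$, use Carathéodory's theorem and compactness). The fixed point theorem of Kakutani (1941), applied on $\Delta\times\Delta$, gives a pair with $P\in\Lambda(W)$ and $W\in\Gamma(P)$. Write $W=\sum_i\lambda_iz_iz_i^T$ with $\lambda_i>0$ and $z_i\in S(P)$.

If $W$ were singular, the minimum defining $\Lambda(W)$ would be zero. Then $\sum_i\lambda_iz_i^TPz_i=0$, so each $z_i$ would lie in $\ker P$, contrary to assumption. Hence $W$ is nonsingular, and the $z_i$ span $\mathbf R^k$. □

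**LEMMA 2.3 (ANNIHILATION).** *Let $X$ and $Y$ be $\mathbf R^n$ with any two norms, and let $G$ be a selection with finite factor $c$. For every invertible matrix $U$ there is a symmetric positive definite matrix $M$ such that $A=UM$ satisfies $G(A)=-A$. In particular, $\|A\|\,\|A^{-1}\|\le c$.*

PROOF. Take $k=n$, and put $A_P=U(P+\delta I)^{-1}$ for $P$ in $\Delta$ and $\delta>0$. The matrix $P+\delta I$ has an eigenvalue at least $1/n$. Hence $\|A_P^{-1}\|$ is bounded away from zero, and $G(A_P)$ is bounded, uniformly in $P$ and $\delta$.

On the other hand, $A_Pz=\delta^{-1}Uz$ for $z$ in $\ker P$. We can therefore fix $\delta$ so small that $\ker(A_P+G(A_P))\cap\ker P=\{0\}$ for every $P$. Apply Lemma 2.2 (spanning) to the unit vectors in $\ker(A_P+G(A_P))$. For some $P$, this kernel is all of $\mathbf R^n$. □

We next localize this argument, so that it applies in any Banach space.

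**LEMMA 2.4 (SUBSPACES AND QUOTIENTS).** *Let $E$ be a subspace of $X$ and $F$ a quotient of $Y$, both of finite dimension $k\ge1$. If $\kappa(X,Y)<c'<+\infty$, then $d(E,F)\le c'$, and $E$ is the range of a projection of norm at most $c'$.*

PROOF. Fix a selection $G$ with factor $c<c'$. Identify $F$ with $\mathbf R^k$, keeping the quotient norm, and let $Q:Y\to F$ be the quotient map. Then $\|LQ\|=\|L\|$ for every operator $L$ defined on $F$. We use twice the fact that $I+ST$ is invertible exactly when $I+TS$ is.

We first find isomorphisms $V:Y\to X$ and $J:F\to E$ with $QV^{-1}J=I$. Take any isomorphisms $A:X\to Y$ and $J_0:F\to E$, and a finite-rank $B$ in $L(X,Y)$ with $QBJ_0=I$. For small $t\ne0$, both $A+tB$ and

$$N=Q(A+tB)J_0=QAJ_0+tI$$

are invertible. Put $V=(A+tB)^{-1}$ and $J=J_0N^{-1}$.

For $P$ in $\Delta$ and $\delta>0$, define

$$T_P=JPQ+\delta V=\delta V(I+\delta^{-1}V^{-1}JPQ).$$

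This operator is invertible because $I+\delta^{-1}P$ is. Put $G_P=G(T_P^{-1})$.

The norm $\|JP\|$ is bounded away from zero on $\Delta$. For small $\delta$ and all $P$ we therefore have $\|G_P\|\le c/(\|JP\|-\delta\|V\|)$, and the operator

$$R_P=(I+\delta G_PV)^{-1}G_P$$

is defined, is continuous in $P$, and satisfies

$$\|R_P\|\le\frac{c}{\|JP\|-\delta(1+c)\|V\|}.$$

Fix $\delta$ so small that $\|R_P\|\,\|JP\|\le c'$ for all $P$.

Since $G$ is a selection, the operator

$$(T_P^{-1}+G_P)T_P=(I+\delta G_PV)(I+R_PJPQ)$$

is singular. Hence so is the $k\times k$ matrix $I+QR_PJP$, whose kernel clearly meets $\ker P$ only at zero. By Lemma 2.2 (spanning), some $P$ satisfies

$$QR_PJP=-I.$$

Thus $JP:F\to E$ is an isomorphism with inverse $-QR_P|_E$, giving $d(E,F)\le c'$. Moreover, $-JPQR_P$ is a projection onto $E$ of norm at most $c'$. □

We now prove the main result.

**THEOREM 2.5 (CHARACTERIZATION OF HILBERT SPACE).** *Let $X$ and $Y$ be isomorphic nonzero real Banach spaces. If they are infinite-dimensional, then*

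$$\max\{d_X,d_Y\}\le\kappa(X,Y)\le d_Xd_Y.$$

*In any dimension, $\kappa(X,Y)$ is finite exactly when the spaces are isomorphic to a Hilbert space, and equals one exactly when both norms come from inner products.*

PROOF. The upper bound is Lemma 2.1 (polar perturbation). For the lower bound we use two classical facts.

- Every infinite-dimensional Banach space contains, for each $k$ and each $\varepsilon>0$, a subspace $E$ with $d(E,\ell_2^k)<1+\varepsilon$ (Dvoretzky 1961).
- The distance $d_X$ is the supremum of $d_E$ over the finite-dimensional subspaces $E$ of $X$. This follows by taking a limit of inner products along an ultrafilter on these subspaces (cf. Joichi 1966).

The $k$-dimensional subspaces of $Y^*$ are exactly the duals of the $k$-dimensional quotients of $Y$. Dvoretzky's theorem in $Y^*$ thus gives almost Euclidean quotients $F$ of every dimension. By Lemma 2.4 (subspaces and quotients), every finite-dimensional subspace $E$ of $X$ has $d_E\le\kappa(X,Y)$. Hence $d_X\le\kappa(X,Y)$.

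Similarly, Dvoretzky's theorem in $X$ shows that every finite-dimensional quotient $F$ of $Y$ has $d_F\le\kappa(X,Y)$. Hence $d_Y=d_{Y^*}\le\kappa(X,Y)$.

It remains to show that $\kappa(X,Y)=1$ forces Euclidean norms in finite dimensions. Apply Lemma 2.3 (annihilation) to selections with factors tending to one, rescale so that $\|UM\|=1$, and take a limit point. For every invertible $U$ we obtain a positive definite $M$ such that $UM:X\to Y$ is an isometry.

In particular we may assume $Y=X$. Choose coordinates in which the compact isometry group of $X$ consists of orthogonal matrices, and apply the same conclusion to any orthogonal $U$. Then $M$ is both orthogonal and positive definite, so $M=I$. Every orthogonal matrix is therefore an isometry, and the norm is Euclidean. □

For the classical norms, the polar perturbation is optimal to within a factor of two.

**THEOREM 2.6 (CLASSICAL NORMS).** *For $p$ and $q$ in $[1,\infty]$, put $\alpha=|1/p-1/2|$ and $\beta=|1/q-1/2|$. Then*

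$$(n/2)^{\alpha+\beta}\le\kappa(\ell_p^n,\ell_q^n)\le n^{\alpha+\beta}.$$

*The upper bound is exact if $2$ lies between $p$ and $q$, or if a Hadamard matrix of order $n$ exists. The maximum of $\kappa(X,Y)$ over all pairs of $n$-dimensional spaces is $\kappa(\ell_1^n,\ell_\infty^n)=n$.*

PROOF. The upper bounds follow from Lemma 2.1, since $d_{\ell_p^n}\le n^\alpha$, and $d_X\le\sqrt n$ for every $n$-dimensional $X$ (John 1948). For the lower bounds, by Lemma 2.3 (annihilation), it suffices to choose $U$ and bound $\|A\|\,\|A^{-1}\|$ below for all $A=UM$ with $M$ positive definite. We use the inequality $(\operatorname{tr}M)(\operatorname{tr}M^{-1})\ge n^2$.

Suppose $p\le2\le q$, and take $U=I$. The diagonal entries of $M$ are at most $\|A\|$, so $\operatorname{tr}M\le n\|A\|$. By averaging, some $s$ in $\{-1,1\}^n$ satisfies

$$\operatorname{tr}M^{-1}\le s^TM^{-1}s\le n^{1-1/p}\,\|A^{-1}\|\,n^{1/q}=n^{1-\alpha-\beta}\|A^{-1}\|.$$

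Multiplying gives $\|A\|\,\|A^{-1}\|\ge n^{\alpha+\beta}$. If $q\le2\le p$, interchange $M$ and $M^{-1}$.

In the other cases take $U$ orthogonal, with entries of absolute value at most $\sqrt{\theta/n}$. A scaled Hadamard matrix gives $\theta=1$. For every $n$, the Hartley matrix, with entries $n^{-1/2}(\cos(2\pi ij/n)+\sin(2\pi ij/n))$, gives $\theta=2$. Each row and column of $U$ has $\ell_r$-norm at most $(\theta/n)^{1/2-1/r}$ for $r\ge2$.

In the entrywise inner product, $\operatorname{tr}M=\langle U,A\rangle$ and $\operatorname{tr}M^{-1}=\langle U^T,A^{-1}\rangle$. If $p,q\le2$, Hölder's inequality on each column gives

$$\operatorname{tr}M\le n(\theta/n)^\beta\|A\|,\qquad \operatorname{tr}M^{-1}\le n(\theta/n)^\alpha\|A^{-1}\|.$$

If $p,q\ge2$, using rows gives the same bounds with $\alpha$ and $\beta$ interchanged. In both cases $\|A\|\,\|A^{-1}\|\ge(n/\theta)^{\alpha+\beta}$. □

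NOTES. (1). Both theorems remain true with "not surjective" in place of "singular." This only restricts the class of selections, and the singular self-adjoint operator $M-\sigma I$ in Lemma 2.1 is not surjective.

(2). Figiel, Lindenstrauss and Milman (1977) proved that if every subspace of a finite-dimensional space $X$ is the range of a projection of norm at most $\lambda$, then $d_X$ is bounded by a function of $\lambda$ alone. By Lemmas 2.1 and 2.4, therefore, $\kappa(X,Y)$ is bounded on a family of finite-dimensional pairs exactly when $d_X$ and $d_Y$ are.

(3). Rank-one perturbations with a finite factor need exactly $n$ continuous branches. Suppose $N$ relatively closed sets cover the invertible $n\times n$ matrices, and each carries a continuous rank-one perturbation to singularity with finite factor. In the proof of Lemma 2.3, let $S(P)$ collect the unit kernel vectors from all branches defined at $A_P$. Each kernel is a line, so Lemma 2.2 gives $N\ge n$. Conversely, on the set where the $j$th column $x_j$ of $A^{-1}$ is longest, use the perturbation $-e_jx_j^T/|x_j|^2$.

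## 3. Continuous perturbation to inconsistency.

In this section $X$ and $Y$ are finite-dimensional, possibly of different dimensions. The inequalities in (1.2) are defined by closed convex cones $K_X\subset X$ and $K_Y\subsetneq Y$. Put $Z=X\times\mathbf R$ and $C=K_X\times\mathbf R_+$, and identify the data $(A,b)$ with the map $D$ in $L(Z,Y)$ given by $D(x,t)=Ax-tb$.

We call $D$ *regular* if $D(C)+K_Y=Y$, and write $\rho(D)$ for its distance to the irregular data. We use two results of Lewis (1999). By his Lemma 3.2, the irregular data form the closure of the inconsistent data, so $\rho$ is the distance to inconsistency. By his Theorem 2.8, writing $B$ for closed unit balls,

$$\rho(D)=\sup\{r\ge0:\ rB_Y\subset D(C\cap B_Z)+K_Y\}. \tag{3.1}$$

A *selection* is now a continuous map $G$ on the regular data such that $D+G(D)$ is always irregular. We measure its cost by

$$\omega_G(\eta)=\sup\{\|G(D)\|:\ \|D\|\le1,\ 0<\rho(D)\le\eta\}.$$

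Without continuity we could achieve $\omega_G(\eta)\le\eta$.

Constants in this section may depend on the spaces and cones. Changing the norms affects only these constants (after replacing $G(D)$ by $\lambda^{-1}G(\lambda D)$ if necessary), so we use Euclidean norms $|\cdot|$. Regularity and $\rho$ depend only on the restriction of $D$ to the span of $C$, and selections transfer in both directions by restriction and extension by zero. We may therefore assume that $K_X$ has interior.

Let $Y_1=\operatorname{span}K_Y$ and $Y_0=Y_1^\perp$, and let $\Pi:Y\to Y_0$ be the orthogonal projection. Then $m=\dim Y_0$ is the number of equations in the system. If $D$ is regular then $\Pi A$ is surjective, since otherwise $\Pi D(C)$ would lie in a halfspace of $Y_0$.

Write $K^+$ for the cone of vectors having nonnegative inner product with every element of $K$. By separation, $D$ is irregular exactly when it has a *certificate*: a nonzero $v$ in $K_Y^+$ with $D^Tv\in C^+$. Notice that

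$$K_Y^+\cap-K_Y^+=Y_0,\qquad C^+\cap-C^+=\{0\}. \tag{3.2}$$

Our selection combines two perturbations. One makes the equations dependent when they are nearly so. The other handles the remaining data, for which a convex program finds an approximate certificate.

**LEMMA 3.3 (SQUARE-ROOT SELECTION).** *There are a selection $G$ and a constant $c$ with $\|G(D)\|\le c\sqrt{\rho(D)\|D\|}$ for all regular $D$. If $m=0$, we can arrange $\|G(D)\|\le c\rho(D)$.*

PROOF. It suffices to define $G$ when $\|D\|=1$, and extend by positive homogeneity. Write $\rho=\rho(D)$. Put $r=\sqrt\rho$ if $m>0$, and $r=\rho$ if $m=0$. Since zero is irregular, $0<\rho\le r\le1$.

Fix $e$ with $e+B_Z\subset C$, put $a=|e|+3$, and fix $y$ with $y+(1+a)B_{Y_1}\subset K_Y$. Let $\sigma>0$ be the minimum of $|D^Tv|$ over unit vectors $v$ in $Y_0$, with $\sigma=+\infty$ if $m=0$. Define

$$w=De+y,\qquad f(v)=r^{-1}\operatorname{dist}(D^Tv,C^+)-\langle v,w\rangle.$$

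We claim that if $\sigma\ge ar$, then the sublinear function $f$ is negative somewhere on $K_Y^+$. Let $v$ be a unit certificate for irregular data nearest to $D$, and write $v=v_0+v_1$ with $v_i\in Y_i$. Some $p$ in $C^+$ satisfies $|D^Tv-p|\le\rho$. Since $\langle e,p\rangle\ge|p|$ and $\langle y,v\rangle\ge(1+a)|v_1|$, we have

$$\langle v,w\rangle\ge|D^Tv|+(1+a)|v_1|-(a-2)\rho.$$

If $m=0$, the right-hand side is at least $3$, which exceeds $\rho/r$. If $m>0$, then $|D^Tv|\ge ar|v_0|-|v_1|$, so

$$\langle v,w\rangle\ge ar|v_0|+a|v_1|-(a-2)r\ge2r>\rho/r.$$

In both cases $f(v)<0$, proving the claim.

For any value of $\sigma$, let $u$ minimize $f(v)+|v|^2$ over $K_Y^+$. Comparison with $v=0$ shows

$$\langle u,w\rangle\ge|u|^2+r^{-1}\operatorname{dist}(D^Tu,C^+).$$

The minimizer is unique and satisfies $|u|\le|w|$, so it depends continuously on $D$. By the claim, $u\ne0$ when $\sigma\ge ar$. Hence the vector

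$$q=\frac{\operatorname{proj}_{C^+}(D^Tu)-D^Tu}{\langle u,w\rangle+\max\{ar-\sigma,0\}}$$

is always defined, is continuous in $D$, and satisfies $|q|\le r$. Put $\hat D=D+wq^T$. If $\sigma\ge ar$, then $\hat D^Tu=\operatorname{proj}_{C^+}(D^Tu)$, so $\hat D$ is irregular.

Now define $H:Y\to Y$ to be the identity on $Y_1$ and $h(\Sigma)$ on $Y_0$, where

$$\Sigma=\big((\Pi D)(\Pi D)^T\big)^{1/2},\qquad h(\lambda)=\max\{1-ar/\lambda,0\}.$$

Then $H$ is continuous in $D$, with $\|H\|\le1$ and $\|HD-D\|\le ar$. Since $H$ fixes $K_Y$ pointwise,

$$H\hat D(C)+K_Y=H\big(\hat D(C)+K_Y\big).$$

If $\sigma\le ar$, then $H$ is singular. If $\sigma>ar$, then $H$ is invertible and $\hat D$ is irregular. In both cases $H\hat D$ is irregular. Thus $G(D)=H\hat D-D$ is a selection, and $\|G(D)\|\le(a+|e|+|y|)r$. □

**LEMMA 3.4 (LINEAR CASES).** *If $K_Y$ is a hyperplane, or both cones are subspaces, then there are a selection $G$ and a constant $c$ with $\|G(D)\|\le c\rho(D)$ for all regular $D$.*

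PROOF. Suppose $K_Y=v^\perp$ with $|v|=1$. Put $g=D^Tv$, and let $\alpha$ and $\beta$ be its distances to $C^+$ and $-C^+$. Then $\rho(D)=\min\{\alpha,\beta\}$. By (3.2) and compactness, $|g|\le c_0\max\{\alpha,\beta\}$ for some constant $c_0$. Define

$$\hat g=\begin{cases}(1-\alpha/\beta)\operatorname{proj}_{C^+}g&\text{if }\alpha\le\beta,\\ (1-\beta/\alpha)\operatorname{proj}_{-C^+}g&\text{if }\beta\le\alpha.\end{cases}$$

The two formulas agree when $\alpha=\beta$. Hence $G(D)=v(\hat g-g)^T$ is a selection, and its norm is at most $(1+c_0)\rho(D)$.

If both cones are subspaces, then $K_X=X$, and $D$ is regular exactly when $A_0=\Pi A$ is surjective. So $\rho(D)$ is the $m$th singular value of $A_0$. Leave $b$ fixed and perturb $A$ by $-\rho(D)(A_0A_0^T)^{-1/2}A_0$. □

For the lower bound we single out one equation. When $m\ge1$, write

$$Y=Y'\times\mathbf R,\qquad Y'=Y_1\times\mathbf R^{m-1},$$

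and correspondingly $D=(D',g)$. Regularity of $D'$, and $\rho(D')$, refer to the cone $K_Y$ viewed inside $Y'$.

**LEMMA 3.5 (CROSSING).** *Let $D_s=(D_s',g_s)$, for $0\le s\le1$, be a continuous path of irregular data with every $D'_s$ regular. Suppose $D_0$ has a certificate with positive last coordinate, and $D_1$ has one with negative last coordinate. Then some $\Pi D_s$ is not surjective.*

PROOF. Since $D_s'$ is regular, no certificate for $D_s$ has last coordinate zero. By compactness of the unit sphere, the values of $s$ admitting a certificate with positive last coordinate therefore form a closed set. So do those admitting one with negative last coordinate. These two nonempty sets cover $[0,1]$, so they meet.

Thus some $D_s$ has certificates $v$ and $v'$ with last coordinates $1$ and $-1$. Their sum cannot be a certificate, so it is zero. By (3.2), $v$ lies in $Y_0$ and $D_s^Tv=0$. □

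**LEMMA 3.6 (SHORT PATHS).** *Suppose regular data exist, $m\ge1$, $K_Y$ is not a hyperplane, and the cones are not both subspaces. Then there are constants $\gamma,L>0$ such that, for each $\varepsilon$ in $(0,1]$, some continuous path $D_s=(D',g_s)$, for $0\le s\le1$, has the following properties:*

(i) *$\|D_s\|\le L$ and $\|D_s-D_0\|\le L\varepsilon^2$;*

(ii) *$\rho(D')\ge\gamma\varepsilon$, and the $m$th singular value of each $\Pi D_s$ is at least $\gamma\varepsilon$;*

(iii) *$D_0$ and $D_1$ have certificates with last coordinates $1$ and $-1$ respectively.*

PROOF. Since regular data exist, $m\le\dim X$. In each of two cases we choose a basis $(e_i)$ of $X$, independent of $\varepsilon$, with coordinates $(x_i)$, and put

$$g_s(x,t)=\varepsilon(t-s\varepsilon x_1).$$

Since $g_0\ge0$ on $C$, the vector $(0,1)\in Y'\times\mathbf R$ is a certificate for $D_0$. Below, $\xi$ ranges over a small fixed ball about zero in the hyperplane $\xi_1=0$.

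*Case 1: $K_Y$ is not a subspace.* Choose the basis with $e_1\in\operatorname{int}K_X$, and choose $y$ in the relative interior of $K_Y$. Define

$$D'(x,t)=\big((t-\varepsilon x_1)y,\ x_2,\dots,x_m\big).$$

The points $(e_1+\xi,0)$ lie in a fixed bounded subset of $C$, and their images are $(-\varepsilon y,\xi_2,\dots,\xi_m)$. The set $K_Y-\varepsilon y$ contains a ball in $Y_1$ about zero of radius proportional to $\varepsilon$. Hence (3.1) gives $\rho(D')\ge\gamma\varepsilon$ for some constant $\gamma>0$.

Since $K_Y$ is not a subspace, $-y\notin K_Y$. So some $\nu$ in $Y_1\cap K_Y^+$ has $\langle\nu,y\rangle=1$. The vector $v=(\varepsilon\nu,0,\dots,0,-1)$ satisfies $D_1^Tv=0$, and is a certificate for $D_1$.

*Case 2: $K_Y=Y_1$.* Now $m\ge2$ and $K_X\ne X$. Since $\dim X\ge2$, the cone $K_X$ has a nonzero boundary point $e_1$. Choose $e_2\in\operatorname{int}K_X$, and complete the basis inside a hyperplane supporting $K_X$ at $e_1$. Then $x_2\ge0$ on $K_X$. Define

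$$D'(x,t)=\big(0,\ x_2+t-\varepsilon x_1,\ x_3,\dots,x_m\big).$$

The points $(e_1+\varepsilon(e_2+\xi),0)$ lie in a fixed bounded subset of $C$, and their images are $\varepsilon(0,\xi_2,\dots,\xi_m)$. Again (3.1) gives $\rho(D')\ge\gamma\varepsilon$.

Let $v$ have entry $\varepsilon$ for the row $x_2+t-\varepsilon x_1$, entry $-1$ for the last row, and zeros elsewhere. Then $\langle v,D_1(x,t)\rangle=\varepsilon x_2\ge0$ on $C$, so $v$ is a certificate for $D_1$.

In both cases, the restriction of $\Pi D_s$ to the variables $x_2,\dots,x_m,t$ is $\operatorname{diag}(1,\dots,1,\varepsilon)$ times a fixed invertible matrix. This completes (ii), after reducing $\gamma$. Property (i) is immediate from the formulas. □

These lemmas determine the optimal rate for every pair of cones.

**THEOREM 3.7 (CONTINUOUS PERTURBATION TO INCONSISTENCY).** *Let $K_X\subset X$ and $K_Y\subsetneq Y$ be closed convex cones in finite-dimensional spaces, and suppose regular data exist. If*

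(a) *$K_Y$ has interior, or*

(b) *$K_Y$ is a hyperplane, or*

(c) *both cones are subspaces,*

*then some selection satisfies $\|G(D)\|\le c\rho(D)$ for a constant $c$. In every other case there are constants $c_1,c_2>0$ such that some selection satisfies*

$$\|G(D)\|\le c_1\sqrt{\rho(D)\|D\|}\quad\text{for all regular }D,$$

*while every selection satisfies*

$$\liminf_{\eta\downarrow0}\ \frac{\omega_G(\eta)}{\sqrt\eta}\ \ge\ c_2.$$

PROOF. The upper bounds are Lemmas 3.3 (square-root selection) and 3.4 (linear cases). Suppose (a), (b) and (c) all fail, and let $G$ be a selection.

The function $\omega_G$ is nondecreasing, so the lower bound is trivial unless $\omega_G(\eta)\to0$ as $\eta\downarrow0$. In that case, setting $G=0$ on the irregular data makes $G$ continuous on the whole unit ball of $L(Z,Y)$.

Given $\varepsilon$ in $(0,1]$, take the path from Lemma 3.6 (short paths), and put

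$$\tilde D_s=D_s+L\,G(D_s/L).$$

This is a continuous path of irregular data with endpoints $D_0$ and $D_1$. Since $D_0$ is irregular, property (i) gives $\rho(D_s/L)\le\varepsilon^2$. Hence $\|\tilde D_s-D_s\|\le L\,\omega_G(\varepsilon^2)$.

If $L\,\omega_G(\varepsilon^2)<\gamma\varepsilon$, then by property (ii) every $\tilde D'_s$ is regular and every $\Pi\tilde D_s$ is surjective. This contradicts Lemma 3.5 (crossing). Therefore $\omega_G(\varepsilon^2)\ge(\gamma/L)\varepsilon$, as required. □

NOTES. (1). For two equations in two nonnegative variables, the path is

$$\varepsilon x_1-x_2=1,\qquad s\varepsilon^2x_1=\varepsilon,\qquad x\ge0\qquad(0\le s\le1).$$

Every one of these systems is within $\varepsilon^2$ of inconsistency. Yet any continuous perturbation into the irregular set that fixes the two endpoints must move some system by at least a constant times $\varepsilon$.

(2). The upper bound does not extend to general closed convex processes. Let $\Phi(t)=[-t,t]$ for real $t\ge0$, with empty images otherwise. Adding the linear map $t\mapsto at$ leaves $\Phi$ surjective exactly when $|a|<1$. A continuous perturbation to nonsurjectivity must send the whole interval $(-1,1)$ into one of the two complementary rays, so its size cannot tend to zero at both ends.
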